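# Demand Response without Notice: Tight Speed Bounds for Online Auctions with DVFS

Claude

*Autonomous unpublished manuscript*

***Abstract*—A datacenter in emergency demand response may learn its energy cap only when the cap takes effect, while a job that is cut off before completion is worth nothing. We determine how much extra speed compensates for this lack of notice. Jobs arrive online with arbitrary values, workloads and deadlines, and with concave speed curves that the provider can observe. At most n jobs are pending at a time, n is known, and the adversary is oblivious. For every fixed δ > 0, we give a randomized auction that runs O(log n / log log n) times faster at equal energy and completes, in expectation, a 1 − δ fraction of the optimal offline value. It settles each job at its deadline, and it is universally truthful against false values, overstated workloads and shortened windows. The speed is optimal up to a constant factor: with asymptotically less, no online algorithm is constant-competitive, even for one linear curve and an on/off cap. With announced caps, constant speed suffices. Dynamic Voltage and Frequency Scaling (DVFS) can also supply the speed. If every speedup s ≥ 1 costs at most a factor s^α in energy, for a fixed α > 1, the auction needs no augmentation to be O(log^{α−1} n)-competitive against offline schedules that give each job at most a c/log^α n share of the cap, for a small constant c. This ratio is also optimal.**

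## I. Introduction

GPU datacenters are large and flexible loads, and grid operators call on them for Emergency Demand Response (EDR). DVFS lets the provider answer such a call by slowing jobs down. He, Ma and Huang [1] combined DVFS with an online auction that decides which jobs run under the reduced cap. In their model the EDR signal specifies the cap for the coming slots, and the value of a job per unit of energy lies in a known range.

An emergency need not come with a schedule. A recent field study tested a surprise dispatch, in which a GPU cluster shed about 30% of its power within 40 seconds [2]. Recent controllers treat future limits as unknown and optimize one step at a time [3]. For jobs with hard deadlines, the provider then faces a basic difficulty. It cannot tell whether a job that it starts will ever be finished, and a half-finished job is worth nothing. Running faster shortens each job's exposure to the next curtailment. We ask how much faster the provider has to be.

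We want an auction that needs no forecast of caps or bids, assumes nothing about the range of values, is truthful, and approaches the offline optimum. Welfare is the total value of completed jobs. Unlike [1], we do not subtract an electricity bill, and we settle each job at its deadline instead of committing at arrival.

Let $n$ be a known bound on the number of jobs pending at one time. Speed curves are concave and observable, and may differ between jobs and slots. Our contributions are as follows.

(i) **A near-optimal truthful auction.** For every fixed $\delta>0$, speed $O(\log n/\log\log n)$ suffices for expected welfare $(1-\delta)\mathrm{OPT}$ (Theorem 4). For every outcome of its coins, the auction is truthful against false values, overstated workloads and shortened windows (Theorem 2). The result extends to any fixed number of divisible resources, all curtailed without notice (Theorem 6).

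(ii) **A matching lower bound.** Every randomized online algorithm with speed $S$ has competitive ratio $\Omega((n^{1/S}-1)/\log n)$ (Theorem 8). This holds with one linear curve, an on/off cap, known deadlines, and values equal to workloads. The speed needed for a constant ratio is therefore $\Theta(\log n/\log\log n)$. For $S$ between a large constant and $\frac12\ln n/\ln\ln n$, the optimal ratio is $n^{\Theta(1/S)}$. Constant speed suffices when caps and curves are announced (Theorem 7), so the growth with $n$ is caused by the lack of notice.

(iii) **A tight ratio for DVFS without augmentation.** Fix $\alpha>1$, and suppose that every speedup $s\ge1$ costs at most a factor $s^\alpha$ in energy. Compare with offline schedules that give each job at most a $1/B$ share of the cap, where $c_\alpha\log^\alpha n\le B\le\sqrt n$. The optimal ratio is then $\Theta(\log^{\alpha-1}n)$, and a truthful auction attains it (Theorems 5 and 8). For the cube law this is $\Theta(\log^2n)$.

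The auction has three parts. Each job first watches how much work it could have bought at current prices, and starts at a random threshold. This lets completed jobs pay for interrupted ones. Prices come from a random half of the jobs and serve the other half. Finally, a greedy DVFS rule resolves the remaining conflicts. Under this rule, the delay that a job imposes on others can never cost it more work than it gained.

Sec. II reviews related work and Sec. III gives the model. Sec. IV presents and analyzes the auction, and Sec. V derives its guarantees. Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Online auctions for datacenter demand response [1], [4] use exponential prices and have ratios logarithmic in the range of values per unit of energy. In deadline scheduling with fixed capacity, arbitrary values preclude a constant ratio [5]. Extra speed [6] or deadline slack [7] restores one, also truthfully [8]. Pruhs and Stein [9] treat speed scaling with job values and no cap. Chen *et al.* [10] allow unknown capacity between known positive bounds, with a ratio that depends on those bounds and on the values. Our caps may fall to zero.

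The closest earlier work is by Awerbuch, Azar, Fiat and Leighton [11]. They show how to pick one of $n$ unpredictably available workstations for a job, provided that some workstation is free for a logarithmic multiple of the job's length. Starting with exponentially increasing probability, as our ladder does, is their idea. Here it has to work for many weighted jobs that arrive over time, compete for one supply and bid strategically. Our lower bound also differs, since all jobs see the same supply and announce their deadlines.

Babaioff, Blumrosen and Roth [12] study auctions with online supply. With payment at the time of sale, they rule out truthful constant ratios under adversarial supply. They also prove lower bounds for all-or-nothing bidders. Devanur, Sivan and Syrgkanis [13] prove impossibility results for multi-parameter bidders. These results do not conflict with ours, since we use extra speed, single-valued bidders and deferred payments.

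We borrow several standard tools. Pricing one half of the bidders by the other comes from random-sampling auctions [14], and exposing the coins in processing order comes from [15]. Potentials indexed by value density appear in online allocation with free disposal [16]. Monotonicity and critical payments are used as in [8], [17].

## III. System Model

### A. Auction with unannounced EDR

Time consists of slots $1,\dots,T$. The energy cap $C_t\ge0$ is revealed at the start of slot $t$. There are finitely many jobs, each with a public ID. Job $j$ has a value $v_j>0$, a workload $w_j>0$ and a window $I_j=\{r_j,\dots,d_j\}$, which includes any delay that its user tolerates. The job is revealed in slot $r_j$ and is *pending* during $I_j$. Every slot lies in at most $n$ windows. The input is fixed before the auction draws its coins.

A user obtains $v_j$ if its job is completed within $I_j$, and its utility is this value minus its payment. As in [8], a user may report any value, any workload at least $w_j$, and any window contained in $I_j$. These restrictions are natural when only the reported work is executed and results are released at the reported deadline. An auction is *universally truthful* if a true report maximizes utility for all coins, caps, curves and reports of others.

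### B. DVFS curves and speed

With energy $x$ in slot $t$, job $j$ performs $f_{jt}(x)$ units of work. Each curve $f_{jt}$ is continuous, concave and non-decreasing, with $f_{jt}(0)=0$. The provider observes it by the start of slot $t$, and the user cannot change it. Concavity is automatic if a VM can divide a slot among its voltage/frequency settings and an idle state that draws no power.

An algorithm has *speed* $S\ge1$ if its curves are $Sf_{jt}$. Its caps are unchanged. It is *$c$-competitive* if its expected welfare is at least $1/c$ times the offline benchmark on every input.

TABLE I: Notation for the auction

| Symbol | Meaning |
|---|---|
| $\rho_j=v_j/w_j$ | weight of job $j$ |
| $k$, $K=6k$ | lanes per pool, lanes in total |
| $F_{jt}(z)$ | work done with $z\le1$ lanes |
| $h_j$, $\ell_j$ | random team and level of job $j$ |
| $p_\ell$, $\lambda_\ell$ | probability and price multiplier of level $\ell$ |
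| $\pi_{jt}$, $z_{jt}$, $g_{jt}$ | price, offered lanes, offered work |
| $a_{jt\ell}$ | work planned in slot $t$ for level $\ell$ |
| $e_{jt}$, $Q_j$ | entitlement, remaining target |

## IV. Online Auction Mechanism without Notice

### A. Social Welfare Maximization Problem

The offline optimum $\mathrm{OPT}$ is the maximum of $v(J)=\sum_{j\in J}v_j$ over sets $J$ and energies $x_{jt}\ge0$ such that

$$\sum_{t\in I_j}f_{jt}(x_{jt})\ge w_j\quad(j\in J),\qquad \sum_jx_{jt}\le C_t\quad(t\le T).$$

We write $\mathrm{OPT}_B$ for the optimum under the further constraint $x_{jt}\le C_t/B$.

Fix $\delta\in(0,1)$, and let $k=\lceil\log_{1.2}(1728/\delta)\rceil$ and $K=6k$. The auction splits each cap into $K$ equal *lanes*. A job uses at most one lane, and

$$F_{jt}(z)=Sf_{jt}(zC_t/K),\qquad 0\le z\le1.$$

One notion of benchmark will cover all our applications. A *$(\sigma,\beta)$-witness* is a set $J^*$ with numbers $z^*_{jt}\in[0,1]$ such that

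$$\sum_{t\in I_j}F_{jt}(z^*_{jt})\ge\sigma w_j\quad(j\in J^*),\qquad \sum_{j\in J^*}z^*_{jt}\le\beta\quad(t\le T).$$

### B. Online Algorithm

**Ladder.** Let $\Gamma\ge2$. A *ladder* has levels $0,\dots,L$ with probabilities $p_\ell>0$ of total $p\le1$. Its multipliers are $\lambda_0=0$ and $\lambda_\ell\in\{1,\Gamma\}$ for $\ell\ge1$. We require

$$np_0\le\frac\delta4,\qquad p_\ell\le2\lambda_\ell p_{\ell-1}\quad(\ell\ge1),\qquad \sum_{\ell:\lambda_\ell=\Gamma}p_\ell\le\frac1\Gamma. \tag{1}$$

Independently of all else, job $j$ draws a uniform *team* $h_j\in\{0,1\}$ and a *level* $\ell_j$, equal to $\ell$ with probability $p_\ell$. With probability $1-p$ it has no level and is never run.

**Ledgers.** Order the jobs by arrival, with ties broken by ID, and write $i\prec j$ for this order. Each team $h$ has a *ledger*. The following quantities are computed in each ledger for every job, whichever team the job belongs to.

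Job $j$ faces the price

$$\pi_{jt}=2\sum_{i\prec j,\ h_i=h}\rho_i\sum_\ell\lambda_\ell p_\ell\,a_{it\ell}. \tag{2}$$

For $t\in I_j$, its *offer* $z_{jt}$ is the smallest maximizer of $\rho_jF_{jt}(z)-\pi_{jt}z$ over $[0,1]$. Outside $I_j$ the offer is zero. Put $g_{jt}=F_{jt}(z_{jt})$ and $G_j(t)=\sum_{t'\le t}g_{jt'}$. Since the maximizer is the smallest one, $F_{jt}$ is strictly increasing on $[0,z_{jt}]$.

Level $\ell$ *opens* for $j$ in the first slot with $G_j(t)>2\ell w_j$. Its *plan* is zero before that slot. From that slot on,

$$a_{jt\ell}=\min\Big\{g_{jt},\ 2w_j-\sum_{t'<t}a_{jt'\ell}\Big\}. \tag{3}$$

The level is *full* if $\sum_ta_{jt\ell}=2w_j$. Plans are only bookkeeping and consume no energy.

**Service.** Job $j$ is served according to the ledger of the *other* team, $1-h_j$. Its *entitlement* $e_{jt}$ equals its offer in that ledger once level $\ell_j$ has opened there, and is zero before. The job belongs to *pool* $(h_j,\lambda_{\ell_j})$. Each of the six pools owns $k$ lanes.

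---
**Algorithm 1** Online auction, slot $t$

1. For each new job $j$, draw $h_j$ and $\ell_j$, and set $Q_j=2w_j$.
2. Observe $C_t$ and the curves of the pending jobs.
3. In each ledger, go through the pending jobs in the order $\prec$ and compute their prices, offers and plans.
4. Set the entitlements and run Algorithm 2 in each pool.
5. Settle each job with $d_j=t$. It *wins* if it has been allotted at least $w_j$ work. A winner receives its result and pays the infimum of the values with which it would have won, all else being fixed. A loser pays nothing.

---
**Algorithm 2** DVFS rule for one pool

1. Choose $y_j\ge0$ to maximize $\sum_j\rho_jF_{jt}(y_j)$, subject to $\sum_jy_j\le k$, $y_j\le e_{jt}$ and $F_{jt}(y_j)\le Q_j$. Do so greedily: take increments of the $y_j$ in decreasing order of the left derivative $\rho_jF'_{jt}$, with ties broken by ID, until $k$ lanes are used or no increment remains.
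2. Allot $y_j$ lanes to job $j$ and decrease $Q_j$ by $F_{jt}(y_j)$.

---

The target $2w_j$ is a safety margin. After $w_j$ units of work, the job's VM idles through any further allotment.

### C. Theoretical Analysis

**Theorem 1.** *Algorithm 1 is online and respects every cap. For piecewise-linear curves, the allocation in each slot takes a number of arithmetic operations polynomial in $n$, $L$ and the number of pieces.*

*Proof:* Equations (2) and (3) refer only to earlier slots and to earlier jobs in the current slot. Whether a job wins, and hence its payment, is determined by its deadline. The pools use at most $6k=K$ lanes. A slot requires $O(n)$ one-dimensional maximizations, $O(nL)$ plan updates and six sorted scans. □

Payments can be approximated to any precision by bisection. Truthfulness refers to their exact values.

**Lemma 1.** *Consider one call of Algorithm 2.*

*(a) Suppose that the weight of job $i$, its upper bound on $y_i$, or both are raised. Then $y_i$ does not decrease and no other $y_j$ increases. Under the new weights, the new allocation has objective value at least that of the old one.*

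*(b) If $Q_i$ is lowered, the work of $i$ becomes the minimum of its previous work and the new $Q_i$. In particular, its leftover $Q_i-F_{it}(y_i)$ does not increase.*

*Proof:* An increment is taken when the increments ahead of it have total length less than $k$. In (a), this length can only fall for the old increments of $i$, and can only rise for those of other jobs. The old allocation remains feasible, and the new one is optimal by concavity. In (b), only the last increments of $i$ are deleted, so the length ahead of its remaining increments is unchanged. □

**Theorem 2.** *Algorithm 1 is universally truthful, and a truthful user never has negative utility.*

*Proof:* Fix the coins, caps, curves and other reports. Consider two reports $(v,w,I)$ and $(v',w',I')$ of job $i$, with $v\ge v'$, $w\le w'$ and $I\supseteq I'$. Primes refer to the run with the second report. We show that if $i$ wins in the primed run, then it wins in the unprimed run.

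*(Entitlements.)* The ledger that serves team $h_i$ is written only by the other team. So the entitlements of the other jobs in the pool of $i$ do not depend on the report of $i$. An earlier arrival only removes terms from (2), and $\rho=v/w\ge\rho'$. Hence $\pi_{it}/\rho\le\pi'_{it}/\rho'$. The smallest maximizer of $F_{it}(z)-cz$ is non-increasing in $c$. Thus the unprimed offers are at least as large, level $\ell_i$ opens no later, and $e_{it}\ge e'_{it}$ for all $t$.

*(Service.)* Suppose that $i$ loses in the unprimed run. Then its constraint $F_{it}(y_i)\le Q_i$ never binds in that run, and we may delete it. Let $Y_t$ and $Y'_t$ be the total work of $i$ through slot $t$. For the other jobs of its pool, let $Q_j(t)$ and $Q'_j(t)$ be the targets left after slot $t$, and put

$$D_t=\sum_{j\ne i}\rho_j\big(Q_j(t)-Q'_j(t)\big)^+ .$$

We prove by induction that

$$D_t\le\rho\,(Y_t-Y'_t). \tag{4}$$

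Both sides are zero at $t=0$. Transform the primed problem of slot $t$ into the unprimed one in three steps, applying Lemma 1 to each change. Below, leftovers are those of the jobs other than $i$.

1. Lower each target to $\min\{Q_j(t-1),Q'_j(t-1)\}$. No leftover increases, and the work of $i$ does not decrease.
2. Raise the weight of $i$ to $\rho$ and its bound to $e_{it}$. Its work rises by some $\Delta_1\ge0$. No leftover decreases, and their weighted sum rises by at most $\rho\Delta_1$.
3. Raise each target to $Q_j(t-1)$. These raises have weighted sum $D_{t-1}$. No leftover decreases, and the work of $i$ falls by some $\Delta_2\ge0$. The objective does not decrease, so the weighted sum of leftovers rises by at most $D_{t-1}-\rho\Delta_2$.

After step 1 each leftover is at most $Q'_j(t)$, and it then rises to $Q_j(t)$. Hence $D_t\le D_{t-1}+\rho(\Delta_1-\Delta_2)$. The work of $i$ in slot $t$ is larger in the unprimed run by at least $\Delta_1-\Delta_2$. This proves (4). It follows that $Y_T\ge Y'_T\ge w'\ge w$, a contradiction.

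*(Payments.)* Let $c(w,I)$ be the infimum winning value. By monotonicity, a true report yields utility $(v-c(w,I))^+$. Monotonicity also gives $c(w',I')\ge c(w,I)$ for every permitted misreport, so no misreport yields more. □

We turn to welfare. We analyze ledger 0, which is written by team 0 and serves team 1. The other ledger is symmetric. **The prices, offers and plans of job $j$ in ledger 0 depend only on the teams of the jobs preceding $j$.** In particular, they are independent of $h_j$ and of all levels.

For $\lambda\in\{1,\Gamma\}$, define

$$\Phi=\mathbb E\sum_jv_j\sum_\ell p_\ell\,\mathbf 1[\ell\text{ is full for }j],\qquad A_\lambda=\mathbb E\sum_jv_j\sum_{\ell:\lambda_\ell=\lambda}p_\ell\,\mathbf 1[\ell\text{ opens for }j],$$

$$\Pi^\lambda_t=2\lambda\sum_{j:h_j=0}\rho_j\sum_{\ell:\lambda_\ell=\lambda}p_\ell\,a_{jt\ell}.$$

Every price in slot $t$ is at most $\Pi^1_t+\Pi^\Gamma_t$.

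**Lemma 2.** *We have $A_1+A_\Gamma/\Gamma\le2\Phi$, and $\mathbb E\sum_t\Pi^\lambda_t\le2\lambda A_\lambda$ for $\lambda\in\{1,\Gamma\}$.*

*Proof:* Suppose that level $\ell\ge1$ opens for $j$, so $G_j(T)>2\ell w_j$. At most $2(\ell-1)w_j$ work was offered before level $\ell-1$ opened. Hence level $\ell-1$ is full. The first claim now follows from $p_\ell/\lambda_\ell\le2p_{\ell-1}$.

For the second claim, $\rho_j\sum_ta_{jt\ell}$ is at most $2v_j$, and is zero unless $\ell$ opens. Also, $h_j=0$ with probability $1/2$, independently of the plans of $j$. □

Fix a slot $t$ and $\lambda\in\{1,\Gamma\}$. For each job with $z_{jt}>0$, define its *density* and the *sizes* of its plans by

$$b_j=\rho_jg_{jt}/z_{jt},\qquad s_{j\ell}=z_{jt}\,a_{jt\ell}/g_{jt}\in[0,1].$$

Then $b_js_{j\ell}=\rho_ja_{jt\ell}$. Concavity gives $F_{jt}(s_{j\ell})\ge a_{jt\ell}$, and optimality of the offer gives $b_j\ge\pi_{jt}$.

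Let $Z(u)$ be the sum of $s_{j\ell_j}$ over the jobs of pool $(1,\lambda)$ with $b_j>u$. The *overflow* of this pool is

$$O^\lambda_t=\int_0^\infty\big(Z(u)-k\big)^+du .$$

**Lemma 3.** *The jobs of pool $(1,\lambda)$ that lose although their own level is full have total value at most $\sum_tO^\lambda_t$.*

*Proof:* In each slot a job receives at most its offered work, and it receives nothing before its level opens. Its total is at most $2w_j$. By (3), its cumulative work therefore never exceeds its cumulative plan. In particular, $Q_j\ge a_{jt\ell_j}$ at the start of slot $t$.

Pack the plans of slot $t$ fractionally into $k$ lanes, in decreasing order of density. By concavity, a fraction of a plan's work needs at most the same fraction of its size. So this packing gives a feasible solution for Algorithm 2, with objective value

$$\int_0^\infty\min\{Z(u),k\}\,du=\sum_j\rho_ja_{jt\ell_j}-O^\lambda_t.$$

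Algorithm 2 does at least as well. Summing over slots gives

$$\sum_j\rho_j\,(\text{planned work of }j-\text{allotted work of }j)\le\sum_tO^\lambda_t.$$

Every term on the left is non-negative. A loser with a full level contributes more than $\rho_jw_j=v_j$. □

**Lemma 4.** $\mathbb E\sum_t(O^1_t+O^\Gamma_t)\le\delta\Phi/4$.

*Proof:* Fix $t$ and $\lambda$. Put $m_j=\lambda\sum_{\ell:\lambda_\ell=\lambda}p_\ell s_{j\ell}$, which lies in $[0,1]$ by (1) and $p\le1$. A job of team 0 contributes $2m_jb_j$ to $\Pi^\lambda_t$. Define

$$V(u)=\prod_{h_j=0,\ b_j>u}(1+m_j),\qquad U(u)=\prod_{h_j=1,\ b_j>u}(1+m_j/5).$$

*(Prices dominate $V$.)* We claim that

$$\int_0^\infty(V(u)-1)\,du\le\Pi^\lambda_t. \tag{5}$$

Add the jobs of team 0 in the order $\prec$. By induction, the integral is at most $\pi_{jt}\le b_j$ just before $j$ is added. Adding $j$ raises it by $m_j\int_0^{b_j}V(u)\,du\le m_j(b_j+\pi_{jt})\le2m_jb_j$, where $V$ is the product so far. This proves (5).

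*($V$ dominates $U$.)* Fix $u$ and expose the teams in the order $\prec$. The number $m=m_j\mathbf 1[b_j>u]$ is known before $h_j$ is exposed. In expectation, the ratio $U^2/V$ is then multiplied by

$$\frac12\Big(1+\frac m5\Big)^2+\frac1{2(1+m)}\le\frac12\Big(1+\frac{11m}{25}\Big)+\frac12\Big(1-\frac m2\Big)\le1.$$

Hence $\mathbb E[U^2/V]\le1$. Since $U\le(U^2/V+V)/2$,

$$\mathbb E\,U(u)-1\le\tfrac12\big(\mathbb E\,V(u)-1\big). \tag{6}$$

*($U$ dominates the load.)* Let $\gamma=\lambda/5$. Given the teams, the levels are independent. Each job of team 1 with $b_j>u$ adds to $Z(u)$ a variable in $[0,1]$ with mean $m_j/\lambda$. Since $(1+\gamma)^y\le1+\gamma y$ on $[0,1]$, we obtain $\mathbb E(1+\gamma)^{Z(u)}\le\mathbb E\,U(u)$. By convexity and $\ln(1+\gamma)>1/6$,

$$(Z-k)^+\le6(1+\gamma)^{-k}\big((1+\gamma)^Z-1\big)\qquad(Z\ge0).$$

Together with (5) and (6), this gives $\mathbb E\,O^\lambda_t\le3(1+\lambda/5)^{-k}\,\mathbb E\,\Pi^\lambda_t$.

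Finally, $(1+\lambda/5)^k\ge(\lambda/5)^2\,1.2^{k-2}=\lambda^2\,1.2^k/36$. By Lemma 2,

$$\mathbb E\sum_t(O^1_t+O^\Gamma_t)\le216\cdot1.2^{-k}\,(A_1+A_\Gamma/\Gamma)\le432\cdot1.2^{-k}\,\Phi\le\delta\Phi/4.\qquad\square$$

**Theorem 3.** *For every $(\sigma,\beta)$-witness $J^*$ with $\sigma\ge4(L+1)$, the expected welfare of Algorithm 1 is at least*

$$\frac{1-\delta}{1/p+8\beta\Gamma^2/\sigma}\;v(J^*).$$

*Proof: (Welfare is at least $(1-\delta)\Phi$.)* The jobs of team 1 whose own level is full have expected value $\Phi/2$. By Lemmas 3 and 4, the losers among them at positive levels have expected value at most $\delta\Phi/4$.

Now condition on all teams, and on $\ell_j=0$ for a job $j$ of team 1 whose level 0 is full. Call a slot *contested* if another pending job has level 0. Each slot is contested with probability at most $np_0\le\delta/4$. So the expected planned work of $j$ in contested slots is at most $\delta w_j/2$.

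If $j$ loses, it has received its whole offer in every uncontested slot. More than $w_j$ of its planned work must then lie in contested slots. By Markov's inequality, this has probability at most $\delta/2$. The expected loss at level 0 is thus at most $\delta\Phi/4$.

Team 1 therefore completes expected value at least $(1-\delta)\Phi/2$. By symmetry, so does team 0.

*($\Phi$ covers the witness.)* If $G_j(T)\ge\sigma w_j/2\ge2(L+1)w_j$, then all levels of $j$ are full. Such jobs have expected total value at most $\Phi/p$. For any other $j\in J^*$, optimality of the offers gives

$$\frac{\sigma v_j}2>\rho_jG_j(T)\ge\sum_{t\in I_j}\big(\rho_jF_{jt}(z^*_{jt})-\pi_{jt}z^*_{jt}\big)\ge\sigma v_j-\sum_t(\Pi^1_t+\Pi^\Gamma_t)z^*_{jt}.$$

Sum over these jobs and apply Lemma 2:

$$v(J^*)\le\frac\Phi p+\frac{4\beta}\sigma(A_1+\Gamma A_\Gamma)\le\Big(\frac1p+\frac{8\beta\Gamma^2}\sigma\Big)\Phi.\qquad\square \tag{7}$$

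## V. Guarantees with Speed, DVFS and VM Constraints

We mainly use the following *standard ladder*. Choose an integer $L_2\ge1$, and put

$$\Gamma=2^{L_2},\qquad L_1=\lceil\log_\Gamma(4n/\delta)\rceil,\qquad L=L_1+L_2.$$

Give level $\ell\le L_1$ the mass $\Gamma^\ell$, and level $\ell>L_1$ the mass $\Gamma^{L_1}2^{\ell-L_1}$. Normalize so that $p=1$. Set $\lambda_\ell=\Gamma$ for $1\le\ell\le L_1$, and $\lambda_\ell=1$ for $\ell>L_1$.

The first two conditions of (1) are immediate. For the third, the levels up to $L_1$ have mass at most $2\Gamma^{L_1}$, while the others have mass $2(\Gamma-1)\Gamma^{L_1}$. So the former hold at most a $1/\Gamma$ share.

### A. Extra speed

**Theorem 4.** *(a) For every fixed $\delta>0$, a universally truthful auction with speed $O(\log n/\log\log n)$ has expected welfare at least $(1-\delta)\mathrm{OPT}$.*

*(b) There is a constant $S_0$ such that, for $S_0\le S\le\log_2n$, a universally truthful auction with speed $S$ is $n^{O(1/S)}$-competitive.*

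*Proof:* Let $x^*$ be an optimal schedule, and put $z^*_{jt}=x^*_{jt}/C_t$, with $0/0=0$. Concavity gives

$$F_{jt}(z^*_{jt})=Sf_{jt}(x^*_{jt}/K)\ge(S/K)f_{jt}(x^*_{jt}).$$

So the optimum is an $(S/K,1)$-witness.

(a) Use the standard ladder with $L_2=\max\{1,\lfloor\frac13\log_2\log_2n\rfloor\}$. Then $L=O(\log n/\log\log n)$ and $\Gamma^2=O(\log^{2/3}n)$. Take $S=K\max\{4(L+1),\,8\Gamma^2/\delta\}$. Theorem 3 gives the fraction $(1-\delta)/(1+\delta)\ge1-2\delta$. Replace $\delta$ by $\delta/2$.

(b) Take $\delta=1/2$ and $S_0=4K$. Put $L+1=\lfloor S/(4K)\rfloor$ and $\Gamma=(4n)^{1/(L+1)}\ge2$. Use $p_\ell=\Gamma^{\ell-L-1}/2$, with $\lambda_\ell=\Gamma$ for all $\ell\ge1$. Then $p_0=1/(8n)$ and $1/(2\Gamma)\le p\le1/\Gamma$, so (1) holds. Theorem 3 gives the ratio $O(\Gamma^2)=n^{O(1/S)}$. □

### B. DVFS in place of extra speed

Call the curves *$\alpha$-elastic* if $f_{jt}(s^\alpha x)\ge sf_{jt}(x)$ for all $s\ge1$ and $x\ge0$. Power laws $c_jx^{1/\alpha_j}$ with job-specific exponents $1\le\alpha_j\le\alpha$ are examples. The cube law has $\alpha=3$.

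**Theorem 5.** *For every $\alpha>1$ there is a constant $c_\alpha$ such that, for $\alpha$-elastic curves and $B\ge c_\alpha\log^\alpha n$, a universally truthful auction with speed 1 is $O(\log^{\alpha-1}n)$-competitive against $\mathrm{OPT}_B$.*

*Proof:* Take $\delta=1/2$ and the standard ladder with $\Gamma=2$. Put $\sigma=4(L+1)=O(\log n)$, and choose $c_\alpha$ so that $B\ge K\sigma^\alpha$. For a schedule $x^*$ attaining $\mathrm{OPT}_B$, let $z^*_{jt}=K\sigma^\alpha x^*_{jt}/C_t\le1$. Then

$$F_{jt}(z^*_{jt})=f_{jt}(\sigma^\alpha x^*_{jt})\ge\sigma f_{jt}(x^*_{jt}).$$

This is a $(\sigma,K\sigma^\alpha)$-witness, and Theorem 3 gives the ratio $2(1+32K\sigma^{\alpha-1})$. □

The proof uses elasticity only for the one factor $s=\sigma$, at the benchmark's operating points. Curves with a top speed are therefore allowed, provided that they satisfy the inequality there.

### C. GPU VM constraints

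Suppose that there are $R$ divisible resources, such as energy, GPU time and memory. Slot $t$ reveals a vector $\mathbf C_t$ of caps. Each $f_{jt}$ is now a continuous, concave, non-decreasing function of a resource vector, with $f_{jt}(\mathbf 0)=0$.

**Theorem 6.** *Theorem 4(a) holds for every fixed $R$.*

*Proof:* Let a lane be $\mathbf C_t/K$, so that $F_{jt}(z)=Sf_{jt}(z\mathbf C_t/K)$. Let $z^*_{jt}$ be the largest share of any resource that the optimum gives to $j$ in slot $t$. By monotonicity and concavity, this is an $(S/K,R)$-witness. Use the ladder of Theorem 4(a) and $S=K\max\{4(L+1),\,8R\Gamma^2/\delta\}$. □

### D. Announced caps

**Theorem 7.** *Suppose that the caps and curves throughout $I_j$ are known when job $j$ arrives. Then a universally truthful auction with speed $O(\delta^{-1}\log(2/\delta))$ has expected welfare at least $(1-\delta)\mathrm{OPT}$, for any $n$.*

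*Proof:* All offers of $j$ can now be computed at its arrival. Replace the ladder by a single level with $p_0=1$ and $\lambda_0=1$, and let it open only if $G_j(T)\ge2w_j$. This condition is preserved when the report improves, so the proof of Theorem 2 applies.

Every level that opens is full, so $A_1=\Phi$ and $A_\Gamma=0$. Both claims of Lemma 2 therefore hold, and so do Lemmas 3 and 4. The expected welfare is at least $(1-\delta)\Phi$. For $\sigma\ge4$ and $\beta=1$, the first inequality in (7) gives $\mathrm{OPT}\le(1+4/\sigma)\Phi$. Take $\sigma=4/\delta$ and $S=K\sigma$, and replace $\delta$ by $\delta/2$. □

## VI. Lower Bounds

Both lower bounds use one construction. All jobs share the curve $f(x)=x^{1/\alpha}$, where $\alpha\ge1$, and the cap is always $0$ or an integer $B$. Deadlines are public. However, they are so far apart that they reveal nothing useful about the energy that will arrive before them.

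### A. The construction

Let $N=\lfloor n/B\rfloor\ge2$, and define $\mu>2$ by $e^\mu=4(\mu+1)N$. Then $\ln N\le\mu=O(\log N)$. Fix an integer $M\ge4\mu^2$.

There are $N$ classes of jobs. Class $i$ has value and workload $w_i=M^i$, and we put $q_i=\mu/w_i\le1/2$. Let $H=2w_N$. Windows in class $i$ have length $T_i=H(1+T_{i-1})$, where $T_0=0$.

There are $H$ slots with cap $B$, called *rounds*. Let $X_1,\dots,X_{H+1}$ be independent variables in $\{0,\dots,N\}$ with $\Pr[X_u\ge i]=q_i$ for $i\ge1$. Before round $u$, the cap is zero until all pending jobs of classes at most $X_u$ have expired. In round $u$, we release $B$ new jobs of each class $i\le X_u$. After round $H$ the cap is zero.

An outage with $X_u<i$ lasts at most $T_{i-1}$ slots. By the choice of $T_i$, a job of class $i$ thus remains pending in every round until the next $u$ with $X_u\ge i$. It receives no energy after that. At most $NB\le n$ jobs are pending at a time. An online algorithm's decisions in round $u$ are independent of $X_{u+1}$.

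### B. Analysis

**Lemma 5.** $\mathbb E\,\mathrm{OPT}_B\ge BH/48$.

*Proof:* For $u\le H-w_i+1$, let $E(i,u)$ be the event that $X_u\ge i$ and $X_{u+1},\dots,X_{u+w_i-1}<i$. When it occurs, call the rounds $u,\dots,u+w_i-1$ a *block* of class $i$. The $B$ jobs of class $i$ released in round $u$ can be completed in this block, with one unit of energy each per round. Since $\ln(1-q)\ge-q-q^2$ for $q\le1/2$,

$$\Pr[E(i,u)]\ge q_i\,e^{-\mu-\mu^2/w_i}\ge q_i\,e^{-\mu}/2.$$

Blocks of the same class are disjoint. Condition on $E(i,u)$, and consider a block of class $i'>i$ starting at $u'$. It can meet the given block only if $u'\le u<u'+w_{i'}$.

The event $E(i',u')$ requires $X<i'$ at no fewer than $w_{i'}-w_i-1$ indices outside the given block. This has probability at most $e^{-\mu+2\mu/M}\le2e^{-\mu}$. If $u'<u$, it also requires the independent event $X_{u'}\ge i'$, of probability $q_{i'}$. Summing over $u'$ and $i'$, the given block meets a block of higher class with conditional probability at most

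$$N(\mu+1)\cdot2e^{-\mu}=1/2.$$

Keep the blocks that meet no block of higher class. They are pairwise disjoint, and the expected value of their jobs is at least

$$B\sum_{i=1}^N\frac H2\cdot w_i\cdot\frac{q_ie^{-\mu}}4=\frac{BH\mu}{32(\mu+1)}\ge\frac{BH}{48}.\qquad\square$$

**Lemma 6.** *Let $\varphi$ be convex, increasing and differentiable on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. Suppose that*

$$\varphi'(y)\,g\le\mu\varphi(y)+\kappa x \tag{8}$$

*for all $y\in[0,1]$, whenever the algorithm can perform work $g$ on a job with energy $x\le B$ in one slot. Then its expected welfare is at most $2\kappa BH$.*

*Proof:* Give a job of class $i$ the potential $w_i\varphi(y)$, where $y\le1$ is the fraction of its work that is done. Reset this potential to zero if the job is incomplete after round $u$ and $X_{u+1}\ge i$. Completed jobs keep their potential, which equals their value.

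Suppose that an incomplete job receives energy $x$ in a round and reaches the fraction $y$. By convexity and (8), its potential rises by at most $\mu\varphi(y)+\kappa x$. If the job is still incomplete, the possible reset costs $q_iw_i\varphi(y)=\mu\varphi(y)$ in expectation, which cancels the first term. If the job has just been completed, that term is $\mu\le w_i/2$.

The total energy is at most $BH$. So the expected welfare $W$ satisfies $W\le\kappa BH+W/2$. □

**Theorem 8.** *(a) Every randomized online algorithm with speed $S$ has competitive ratio $\Omega\big((n^{1/S}-1)/\log n\big)$. This holds with $f(x)=x$, caps in $\{0,1\}$ and $v_j=w_j$. In particular, for every fixed $\eta>0$, the ratio is unbounded if $S\le(1-\eta)\ln n/\ln\ln n$.*

*(b) For fixed $\alpha>1$ and every integer $B\le\sqrt n$, every randomized online algorithm with speed 1 has ratio $\Omega(\log^{\alpha-1}n)$ against $\mathrm{OPT}_B$. This holds with the common curve $f(x)=x^{1/\alpha}$.*

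*Proof:* By Lemmas 5 and 6 and averaging over the random input, the ratio is at least $1/(96\kappa)$ whenever (8) holds.

(a) Take $B=1$ and $\alpha=1$, so that $g\le Sx\le S$. Let $\theta=\mu/S$ and $\varphi(y)=(e^{\theta y}-1)/(e^\theta-1)$. Then

$$\varphi'(y)\,g=\theta g\,\varphi(y)+\frac{\theta g}{e^\theta-1}\le\mu\varphi(y)+\frac{\mu x}{e^\theta-1}.$$

So (8) holds with $\kappa=\mu/(e^{\mu/S}-1)$. The claim follows from $\ln n\le\mu=O(\log n)$.

(b) Here $g^\alpha\le x$. Take $\varphi(y)=y^\alpha$. Young's inequality gives

$$\alpha y^{\alpha-1}g\le\mu y^\alpha+\Big(\frac{\alpha-1}\mu\Big)^{\alpha-1}g^\alpha.$$

So (8) holds with $\kappa=((\alpha-1)/\mu)^{\alpha-1}$, and $\mu\ge\ln\lfloor n/B\rfloor=\Omega(\log n)$. □

For $S\le\frac12\ln n/\ln\ln n$, the bound in (a) is $\Omega(n^{1/(2S)})$. With Theorem 4(b), this gives the ratio $n^{\Theta(1/S)}$ stated in Sec. I.

## VII. Conclusion

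When energy caps arrive without notice, speed $\Theta(\log n/\log\log n)$ is necessary for a constant fraction of the optimal welfare, and it is sufficient for any fixed fraction below one. Truthfulness, arbitrary values and heterogeneous concave curves change this threshold by at most a constant factor. For $\alpha$-elastic curves, DVFS can replace the extra speed, at the optimal ratio $\Theta(\log^{\alpha-1}n)$ against schedules that give each job a small share of the cap.

Our lower bounds use complete outages and workloads of very different sizes. It remains open how much a guaranteed minimum cap, or a bounded range of workloads, reduces the speed that is needed.
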